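\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\vecx}{\bm{x}}
\newcommand{\vecy}{\bm{y}}
\newcommand{\vecz}{\bm{z}}

\title{Explicit sparse recovery in the $\ell_1$-norm with sublogarithmic\\ column sparsity and sketch length $\delta^{1-o(1)}n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In {\em approximate sparse recovery}, a vector $\vecx\in\R^n$ that is close to $\delta n$-sparse has to be estimated from a short sketch $A\vecx$. A random binary matrix with $O(\log(1/\delta))$ ones per column and $O(\delta\log(1/\delta)\cdot n)$ rows allows this to be done by $\ell_1$-minimization. Bhattacharyya and Nair matched the column sparsity explicitly, with $O(\sqrt{\delta}\log(1/\delta)\cdot n)$ rows and for constant $\delta$.

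We raise the exponent of $\delta$ from $1/2$ to $1-o(1)$, remove the assumption that $\delta$ is constant, and lower the column sparsity, all in one construction. For every fixed $\gamma\in(0,1]$ and every sparsity $\delta n$, we build in polynomial time a binary matrix with $O(\log^{\gamma}(1/\delta))$ ones per column and $\delta n\cdot 2^{O(\log^{1-c\gamma^2}(1/\delta))}$ rows, where $c>0$ is an absolute constant. For constant $\delta$, a simpler construction has $O(\log(1/\delta))$ ones per column and $\delta n\cdot 2^{O(\sqrt{\log(1/\delta)})}$ rows. Both bounds are points on a trade-off between sketch length and column sparsity.
\end{abstract}

\section{Introduction}

\subsection{Background}

A vector with few large entries can be estimated from far fewer linear measurements than it has coordinates \cite{CRT06,Don06}. The cost of using such a scheme depends on the matrix $A\in\R^{m\times n}$ in two ways. The number of rows $m$, called the {\em sketch length}, is the amount of data to be stored. The largest number of nonzero entries in a column, called the {\em column sparsity}, is the time needed to update $A\vecx$ when a coordinate of $\vecx$ changes. We want both to be small. We also want $A$ to be binary and {\em explicit}, meaning that a deterministic algorithm writes it down in time polynomial in $n$.

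Let $\sigma_s(\vecx)_1$ be the $\ell_1$-distance from $\vecx$ to the set of vectors with at most $s$ nonzero entries. Our recovery algorithm is {\em $\ell_1$-minimization}, the linear program
\begin{equation}\tag{P1}\label{eq:l1}
\min\|\vecz\|_1\qquad\text{subject to}\qquad\|\vecy-A\vecz\|_1\le\eta .
\end{equation}

\begin{definition}[Approximate Sparse Recovery]
We say that $\ell_1$-minimization solves the {\em $(C_1,C_2)$-approximate sparse recovery problem for $A$ with sparsity $s$} if, for all $\vecx\in\R^n$, $\eta\ge0$ and $\vecy\in\R^m$ with $\|\vecy-A\vecx\|_1\le\eta$, every minimizer $\vecz$ of \eqref{eq:l1} satisfies the $\ell_1/\ell_1$ guarantee
\[
\|\vecz-\vecx\|_1\le C_1\,\sigma_s(\vecx)_1+C_2\,\eta .
\]
\end{definition}

We write $\delta=s/n$ and $\Delta=\log(1/\delta)$, with logarithms to base $2$. We assume $\delta\le1/4$, since otherwise the identity matrix is optimal up to a constant factor.

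\subsection{Our result}

Berinde et al.\ \cite{BGIKS08} showed that the adjacency matrix of a lossless expander is a good measurement matrix. The table lists the explicit binary matrices obtained in this way, together with those of Bhattacharyya and Nair \cite{BN14}. Constant factors are omitted, and $\alpha>0$ is any constant. The third and fifth entries use the parameters recorded in \cite[Remark 19]{Gol23}.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Paper & Sketch length & Column sparsity & Range of $\delta$\\
\hline
\cite{GUV09} & $s^{1+\alpha}(\log n\log s)^{2+2/\alpha}$ & $(\log n\log s)^{1+1/\alpha}$ & all\\
\cite{CRVW02} & $2^{O(\log^3\Delta)}\cdot\delta n$ & $2^{O(\log^3\Delta)}$ & all\\
\cite{CRVW02} & $\Delta^2\cdot\delta n$ & $\Delta^2$ & constant\\
\cite{BN14} & $\Delta\cdot\sqrt{\delta}\,n$ & $\Delta$ & constant\\
\cite{Gol23} & $\Delta\cdot\sqrt{\delta}\,n$ & $\Delta$ & constant\\
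\hline
\end{tabular}
\end{center}

\noindent A random matrix has sketch length $O(\Delta\cdot\delta n)$ and column sparsity $O(\Delta)$ \cite{BGIKS08}, and this length is optimal \cite{DIPW10}. The entries of the table with column sparsity $O(\Delta)$ are too long by a factor $\delta^{-1/2}$, and they require constant $\delta$. We prove the following trade-off.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n,s,t$ be integers with $1\le s\le n/4$ and $2\le t\le\Delta$, where $\delta=s/n$ and $\Delta=\log(1/\delta)$. Put
\[
w=2^{C\sqrt{\log t\cdot\log\Delta}} .
\]
A matrix $A\in\bits^{m\times n}$ can be constructed deterministically in time $n^{C}$ such that:
\begin{itemize}
\item The sketch length is $m\le w\cdot\delta^{1-1/t}\,n$.
\item Every column of $A$ has at most $w$ ones.
\item $\ell_1$-minimization solves the $(4,2)$-approximate sparse recovery problem for $A$ with sparsity $s$.
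\end{itemize}
If $\delta\ge(\log n)^{-1/C}$, and in particular if $\delta$ is constant and $n$ is large, the same holds with $w=Ct^2$.
\end{theorem}

Taking $t=\max\{2,\lfloor\Delta^{(\gamma/C)^2}\rfloor\}$ in the first bound, and $t=\lceil\sqrt\Delta\rceil$ or constant $t$ in the second, gives:

\begin{corollary}\label{cor:main}
There is an absolute constant $c>0$ such that explicit binary matrices with the above guarantee exist with each of the following parameters.
\begin{enumerate}
\item[(a)] For all $\delta$ and any fixed $\gamma\in(0,1]$: column sparsity $O(\Delta^\gamma)$ and sketch length $2^{O(\Delta^{1-c\gamma^2})}\cdot\delta n$.
\item[(b)] For constant $\delta$: column sparsity $O(\Delta)$ and sketch length $2^{O(\sqrt\Delta)}\cdot\delta n$.
\item[(c)] For constant $\delta$ and any fixed $\alpha\in(0,1)$: column sparsity $O(1)$ and sketch length $O(\delta^{1-\alpha}n)$.
\end{enumerate}
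The implied constants do not depend on $\delta$ or $n$.
\end{corollary}

Part (a) is the main contribution. Its sketch length is $\delta^{1-o(1)}n$ as $\delta\to0$, so it improves the theorem of \cite{BN14} in sketch length, column sparsity and range of $\delta$ simultaneously. At the other end of the trade-off, $t=\lfloor\Delta\rfloor$ gives $\Delta^{O(1)}\cdot\delta n$ rows for all $\delta$, and recovers the bound of \cite{CRVW02} for constant $\delta$. We have not tried to optimize $C$ or $c$.

\subsection{Relation to Coding Theory and Condensers}

Following \cite{GLR10}, the matrix of \cite{BN14} is the parity check matrix of a Tanner code \cite{SS96}. Coordinates are the edges of a bipartite spectral expander, and a small inner matrix is applied at every vertex. Its analysis, modelled on Z\'emor's \cite{Zem01}, can be read as a statement about the two maps that send an edge to its endpoints. Every small set of edges splits into two parts, and each map has small fibers on one part.

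We use a larger family of maps, and ask that every set of $s$ coordinates split into parts on which the corresponding maps are injective. The inner matrix then has to isolate only a single coordinate, and DeVore's Reed--Solomon matrix \cite{DeV07} does this. Hashing coordinates before applying an inner matrix also appears in \cite{Ind08}. The column sparsity we obtain is polynomial in the number of maps, so we can afford only a small power of $\Delta$ many maps.

Expander walks, in the manner of \cite{AKS87,Zuc07}, let us assume that coordinates are named by strings of $O(\Delta)$ bits. On such strings we would like to use the hash functions of Guruswami, Umans and Vadhan \cite{GUV09}, but they need too many seeds. So we compute the seed from the string that is being hashed. This borrows several ideas from randomness extraction. Letting a later part of a source supply the seed for an earlier part goes back to Nisan and Zuckerman \cite{NZ96}, and trying all cut points to Nisan and Ta-Shma \cite{NT99}. Our seeds come from Zuckerman's point--line condenser \cite{Zuc07}, whose outputs we combine with a locally decodable code as in \cite{LRVW03}.

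The new step is Lemma~\ref{lem:middle}. Reveal a string block by block, and track how many members of the given set are still consistent with it. The logarithm of this number can drop by a large factor at only a few blocks, and we output those blocks in full. After each other block that matters, so many strings remain that the seed is still well spread, and a short hash identifies the block. A single seed map serves all of these blocks, which keeps the family small.

The bound $w=Ct^2$ is much easier. It uses the framework of Golowich \cite{Gol23} and of Cohen, Roth and Ta-Shma \cite{CRT23}, in which a small lossless expander is placed at each vertex of an outer graph. Our only changes are to take the outer graph from expander walks of length $O(t)$, and to give the small expander degree $O(t)$.

\subsection{On optimality and faster recovery}

A standard averaging argument limits the trade-off. Recovery requires every $s$ columns to be independent, so any $s-1$ rows contain the supports of at most $s-1$ columns. If the column sparsity is $w<s$, a random set of $s-1$ rows contains a given support with probability at least $((s-w)/m)^w$. Hence $m\ge(s-w)\,\delta^{-1/w}$. For fixed $t$ and small constant $\delta$, the exponent $1-1/t$ therefore needs $w\ge t$, while we use $O(t^2)$.

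We do not match the random construction: an explicit matrix with $O(\Delta\cdot\delta n)$ rows and column sparsity $O(\Delta)$ is left open. So is a near-linear time decoder like that of \cite{IR08} for our matrices with general $\delta$, which we do not show to be lossless expanders.

\section{Preliminaries}

\subsection{Basic notions}

We write $[n]=\{1,\dots,n\}$. For $S\subseteq[n]$, its complement is $\bar S$, and $\vecx_S$ is the subvector of $\vecx$ indexed by $S$. A {\em fiber} of a map is the preimage of a point. A {\em family} $\cF$ is a list of maps $U\to Z$ between finite sets. Its {\em size} is $|\cF|$ and its {\em range} is $|Z|$.

\begin{definition}[Splitting families]
A family $\cF$ is {\em $(K,P)$-splitting} if every $S\subseteq U$ with $|S|\le K$ has a partition $(S_f)_{f\in\cF}$, with empty parts allowed, such that each $f$ is at most $P$-to-one on $S_f$.
\end{definition}

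\begin{lemma}\label{lem:rules}
Splitting families obey the following rules.
\begin{enumerate}
\item[(a)] Let $P$ be a positive integer. If $\sum_{f\in\cF}|f(S)|\ge|S|/P$ whenever $|S|\le K$, then $\cF$ is $(K,P)$-splitting.
\item[(b)] Let $\cF$ be $(K,P)$-splitting. For each $f\in\cF$, let $\cG_f$ be a family of maps $U\to Z'$ that is $(P,P')$-splitting on every fiber of $f$. Then the maps $x\mapsto(f(x),g(x))$, for $f\in\cF$ and $g\in\cG_f$, are $(K,P')$-splitting.
\item[(c)] If families $\cF$ from $U$ to $Z$ and $\cG$ from $Z$ to $Z'$ are $(K,1)$-splitting, then so is the family of all $g\circ f$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), join each $x\in S$ to $P$ copies of each pair $(f,f(x))$. By Hall's theorem some matching covers $S$. Put $x$ in $S_f$ if it is matched to a copy of $(f,f(x))$. For (b), split each $S_f\cap f^{-1}(z)$ using $\cG_f$, and for each $g$ take the union over $z$ of the parts assigned to $g$. For (c), split each $f(S_f)$ using $\cG$ and pull the parts back to $S_f$.
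\end{proof}

The construction of our families rests on three known results.

\begin{theorem}[Gabber and Galil; see {\cite[Theorem 8.2]{HLW06}}]\label{thm:gg}
For every positive integer $z$ there is an explicit $8$-regular multigraph on $z^2$ vertices whose normalized adjacency matrix has all nontrivial eigenvalues at most $5\sqrt2/8<0.9$ in absolute value.
\end{theorem}

\begin{theorem}[{\cite[Theorem 3.3]{GUV09}}]\label{thm:guv}
Let $b,\ell,r\ge1$ and $\beta\ge2$ be integers. There is a map $\Gamma:\bits^b\times\bits^\ell\to\bits^{r\ell}$, whose table can be computed in time polynomial in $2^{b+\ell}$, $r$ and $\log\beta$, such that every $V\subseteq\bits^b$ with $|V|\le\beta^r$ satisfies
\[
\sum_{y\in\bits^\ell}\bigl(|V|-|\Gamma(V,y)|\bigr)\le\frac b\ell\, r\beta\,|V| .
\]
\end{theorem}

In \cite{GUV09} the inputs are polynomials of degree less than $k=\lceil b/\ell\rceil$ over $\F_{2^\ell}$, and the conclusion is that $V$ has at least $(2^\ell-(k-1)(\beta-1)r)|V|$ neighbors $(y,\Gamma(v,y))$. The form above follows at once. We call $y$ the {\em seed}. Note that $|V|-|\Gamma(V,y)|$ does not increase when $V$ is replaced by a subset, or when more output bits are appended to $\Gamma$.

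\begin{theorem}[Lewko \cite{Lew26}; see also \cite{MX26}]\label{thm:st}
For a prime $p$, any $M_1$ points and $M_2$ lines in $\F_p^2$ have at most $3(M_1M_2)^{2/3}+M_1+M_2+2M_1M_2/p$ incidences.
\end{theorem}

\subsection{Tanner Measurements}

\begin{definition}
Let $\cF$ be a family of maps $[n]\to Z$ and let $\cC_0$ be a binary matrix with $B$ columns. Cut each nonempty fiber of each $f\in\cF$ into as few {\em cells} of at most $B$ elements as possible. The {\em Tanner measurement matrix of $\cF$ and $\cC_0$} is the binary matrix $A$ given by
\[
A\vecx=(\cC_0\,\vecx_W)_{f\in\cF,\ W\text{ a cell of }f},
\]
where $\vecx_W$ is padded with zeros to length $B$.
\end{definition}

Each $f$ has at most $|Z|+n/B$ cells, and they partition $[n]$. So the column sparsity of $A$ is at most $|\cF|$ times that of $\cC_0$.

\subsection{Robust Null Space Property}

As in \cite{BN14}, we obtain recovery from the following condition.

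\begin{definition}
A matrix $A$ has the {\em robust null space property of order $s$} with constants $0<\rho<1$ and $\tau>0$ if $\|\vecx_S\|_1\le\rho\|\vecx_{\bar S}\|_1+\tau\|A\vecx\|_1$ for every $\vecx\in\R^n$ and every $S\subseteq[n]$ with $|S|\le s$.
\end{definition}

\begin{theorem}[{\cite[Theorem 4.19]{FR13}}]\label{thm:nsp}
If $A$ has this property, then $\ell_1$-minimization solves the $\bigl(\frac{2(1+\rho)}{1-\rho},\frac{4\tau}{1-\rho}\bigr)$-approximate sparse recovery problem for $A$ with sparsity $s$.
\end{theorem}

\begin{theorem}[{\cite{BGIKS08}; see \cite[Theorem 13.11]{FR13}}]\label{thm:lossless}
Let $A$ be a binary matrix with exactly $d$ ones per column, and let $0<\theta<1/6$. Suppose that for every $k\le2s$, the supports of any $k$ columns cover at least $(1-\theta)dk$ rows. Then $A$ has the robust null space property of order $s$ with $\rho=\frac{2\theta}{1-4\theta}$ and $\tau=\frac1{(1-4\theta)d}$.
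\end{theorem}

We will aim for $\rho=\tau=1/3$, which gives the constants $(4,2)$ in Theorem~\ref{thm:main}.

\section{Proof of Main Result}

The general case of Theorem~\ref{thm:main} will be deduced in Section~\ref{sec:finish} from the next statement.

\begin{theorem}\label{thm:split}
Let $N,K,t$ be integers with $1\le K\le N/4$ and $t\ge2$, and let $\Delta=\log(N/K)$. In time $N^{O(1)}$ one can construct a $(K,1)$-splitting family on $[N]$ of size $2^{O(\sqrt{\log t\cdot\log\Delta})}$ and range $O(K2^{\Delta/t})$.
\end{theorem}

All implied constants in this section are absolute.

\subsection{Reduction to short strings}

\begin{lemma}\label{lem:walk}
There is an absolute constant $c_1\ge1$ such that the following holds. Let $N,K,t$ be integers with $1\le K\le N/2$ and $1\le t\le4\Delta$, where $\Delta=\log(N/K)$. Put $T=40(t+1)$. In time $N^{O(1)}$ one can construct maps $\pi_1,\dots,\pi_T:[N]\to V$ and integers $1\le K_0\le B\le2^{c_1\Delta}$ with these properties.
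\begin{enumerate}
\item[(a)] Every fiber has at most $B$ elements, $B/K_0\le4\cdot2^\Delta$, and $|V|K_0\le c_1K2^{\Delta/t}$.
\item[(b)] Let $S\subseteq[N]$ with $|S|\le K$. Call $(x,i)\in S\times[T]$ {\em crowded} if the fiber of $\pi_i$ through $x$ contains more than $K_0$ elements of $S$. Then at most $T|S|/20$ pairs are crowded.
\end{enumerate}
In particular, the family $\pi_1,\dots,\pi_T$ is $(K,K_0)$-splitting.
\end{lemma}
\begin{proof}
Let $\lambda=2^{-90-\lceil\Delta/t\rceil}$, let $p$ be the least integer with $0.9^p\le\lambda$, and let $d=8^p$. Then $1/\lambda\le d\le\lambda^{-O(1)}$, so $4\cdot2^\Delta\le d^{T-1}\le2^{O(\Delta)}$. If $N\le d^{T-1}$, take $|V|=1$, $B=N$ and $K_0=K$.

Otherwise put $B=d^{T-1}$ and $z=\lceil\sqrt{N/B}\,\rceil$. Take the $p$-th power of the graph of Theorem~\ref{thm:gg}, with vertex set $V$ of size $z^2$ and normalized adjacency matrix $G$. It has $|V|B$ walks with $T$ vertices, and $N\le|V|B\le4N$. Identify $[N]$ with a set of such walks, and let $\pi_i$ return the $i$-th vertex. Each fiber then has at most $B$ elements. Put $K_0=\lceil K/(\lambda|V|)\rceil$. Since $K/|V|\ge B2^{-\Delta}/4\ge1$, we have $B/K_0\le4\cdot2^\Delta$ and $|V|K_0\le2K/\lambda$. This is (a).

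For (b), let $H_i$ be the set of vertices whose $\pi_i$-fiber has more than $K_0$ elements of $S$. Then $|H_i|\le|S|/K_0\le\lambda|V|$. Let $\Pi_i$ be the coordinate projection onto $H_i$. For $k\ge1$, the matrix $G^k$ is within $\lambda$ in operator norm of the matrix with all entries $1/|V|$, so $\|\Pi_iG^k\Pi_{i'}\|\le2\lambda$. Given $i_0<\dots<i_t$, the number of walks that lie in $H_{i_j}$ at time $i_j$ for every $j$ is therefore
\[
B\cdot\bm1_{H_{i_0}}^{\top}\prod_{j=1}^t\bigl(\Pi_{i_{j-1}}G^{\,i_j-i_{j-1}}\Pi_{i_j}\bigr)\bm1_{H_{i_t}}
\le B(2\lambda)^t\frac{|S|}{K_0}\le4\cdot2^{-89t}|S| .
\]
There are at most $2^T\le2^{80t}$ choices of the indices. So at most $|S|/40$ elements of $S$ are crowded at more than $t$ positions, and there are at most $T|S|/40+t|S|\le T|S|/20$ crowded pairs. If $K_0>B$, lower $K_0$ to $B$. Then (a) still holds and no pair is crowded.

Finally, (b) gives $\sum_i|\pi_i(S)|\ge\frac{19}{20}T|S|/K_0\ge|S|/K_0$, so Lemma~\ref{lem:rules}(a) applies.
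\end{proof}

It remains to work inside a fiber, whose elements can be labeled by strings of $O(\Delta)$ bits.

\subsection{Computing a seed from the string}

We start with the iterated point--line condenser of \cite{Zuc07}, analyzed by means of Theorem~\ref{thm:st}.

\begin{lemma}\label{lem:pl}
Let $b,j\ge1$ be integers and $\bar\ell=(2/3)^jb$. In time $2^{O(b+j)}$ one can construct a family $\cG$ of $2^j$ maps $\bits^b\to\bits^\ell$, with $\bar\ell\le\ell\le\bar\ell+10$, such that the following hold for every nonempty $X\subseteq\bits^b$.
\begin{enumerate}
\item[(a)] If $\log|g(X)|+12\le E<\frac23\bar\ell$ for all $g\in\cG$, then $\log|X|\le(4/3)^jE$.
\item[(b)] If $j=9\log u$ for a power of two $u$, and $|X|\ge2^{b/u}$, then $\log|g(X)|\ge(1-1/u)\bar\ell-12$ for some $g\in\cG$.
\end{enumerate}
\end{lemma}
\begin{proof}
We describe one step, applied to strings of $k$ bits. Choose a prime $p$ with $2^{\lceil k/3\rceil}\le p\le2^{\lceil k/3\rceil+1}$ and embed $\bits^k$ in $\F_p^3$. The two maps of the step send $(x_1,x_2,x_3)$ to $(x_1,x_2)$ and to $(x_3,x_1x_3+x_2)$. Their values are written with $k'=2\lceil k/3\rceil+2$ bits, and $2k/3\le k'\le2k/3+10/3$. Let $\cG$ consist of all compositions of $j$ steps. By induction, the length after $i$ steps lies between $b_i=(2/3)^ib$ and $b_i+10$.

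Regard $(x_1,x_2)$ as the line with slope $x_1$ and intercept $x_2$. The second value is a point on this line, and the incident pair determines the triple. So if the larger of the two images of a set $Y$ has size $M$, Theorem~\ref{thm:st} gives $|Y|\le8\max\{M^{4/3},M^2/p\}$. Thus
\begin{equation}\label{eq:step}
\log M\ge\min\Bigl\{\tfrac34\log|Y|,\ \tfrac12\bigl(\log|Y|+k/3\bigr)\Bigr\}-3 .
\end{equation}
Let $\phi(\sigma)=\min\{9\sigma/8,(3\sigma+1)/4\}$. If $k\ge b_i$ and $\log|Y|\ge\sigma b_i-12$, then \eqref{eq:step} gives $\log M\ge\phi(\sigma)b_{i+1}-12$. Write $|X|=2^{\sigma b}$ and let $\phi^j$ be the $j$-fold iterate of $\phi$. It follows that some $g\in\cG$ has
\[
\log|g(X)|\ge\phi^j(\sigma)\,\bar\ell-12 .
\]
On $[0,2/3]$ the map $\phi$ multiplies by $9/8$. On $[2/3,1]$ it multiplies the distance to $1$ by $3/4$. Hence $\phi^j(\sigma)\ge\min\{(9/8)^j\sigma,2/3\}$, which gives (a) because $(9/8)^j\sigma\bar\ell=(3/4)^j\log|X|$. For (b), note that $(9/8)^6>2$ and $(4/3)^3>2$. So $6\log u$ steps bring $\sigma\ge1/u$ to at least $2/3$, and $3\log u$ more bring it to at least $1-1/u$.
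\end{proof}

From here through Lemma~\ref{lem:bottom}, we fix integers $a$, $t\ge2$ and a power of two $h$ such that
\begin{equation}\label{eq:standing}
h\ge2^{16},\qquad h\ge t\log a,\qquad a\ge h^{333}.
\end{equation}
Every family in these lemmas is defined on $\bits^a$ and can be tabulated in time $2^{O(a)}$.

Lemma~\ref{lem:pl} provides one good map for each set. We will need a map that is good for many sets at once, so we pass to a family in which almost every map is good. Say that $x\in X$ is {\em $L$-heavy in $X$ under $g$} if more than $|X|/L$ elements $x'\in X$ have $g(x')=g(x)$.

\begin{lemma}\label{lem:seed}
There are positive integers $\ell\ge a/h^{36}$ and $\mu\le h^{32}$ with $\mu\ell\le a/h^4$, and a family $\cE$ of $h^{144}$ maps $\bits^a\to\bits^\ell$, with the following property. Let $L\ge h$ and $X\subseteq\bits^a$ satisfy $L^\mu\le|X|\le2^\ell$. Then for independent uniform $x\in X$ and $g\in\cE$,
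\[
\Pr[x\text{ is $L$-heavy in $X$ under }g]\le2/h^2 .
\]
\end{lemma}
\begin{proof}
Let $\F$ be the field with $h^4$ elements and fix $H\subseteq\F$ with $|H|=h$. Apply Lemma~\ref{lem:pl} with $b=a$ and $j=36\log h$, and index the $h^{36}$ resulting maps as $(g_\xi)_{\xi\in H^{36}}$. Here $\bar\ell=(2/3)^ja\ge a/h^{36}$. Pad the outputs to the next multiple $\ell$ of $4\log h$ and regard them as vectors over $\F$. By \eqref{eq:standing}, $\bar\ell\le\ell\le2\bar\ell$. Put $\mu=\lceil12000h(4/3)^j\rceil$. Then
\[
\mu\ell\le48000h\,(8/9)^ja\le48000\,a/h^5\le a/h^4,
\]
and consequently $\mu\le h^{32}$.

For $x\in\bits^a$, let $Q_x$ be the vector-valued polynomial on $\F^{36}$, of degree less than $h$ in each variable, with $Q_x(\xi)=g_\xi(x)$ for $\xi\in H^{36}$. The family $\cE$ consists of the maps $x\mapsto Q_x(\zeta)$ for $\zeta\in\F^{36}$.

Fix $X$ and $L$. Let $T_\zeta$ be the set of values that $Q_x(\zeta)$ takes for more than $|X|/L$ elements $x\in X$, so that $|T_\zeta|\le L$. Let $X'$ be the set of $x\in X$ such that $Q_x(\zeta)\in T_\zeta$ for at least a $1/h^2$ fraction of all $\zeta$. It suffices to show $|X'|\le|X|/h^2$, and we may assume that $X'$ is nonempty.

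Fix $\xi\in H^{36}$ and let $x\in X'$. The lines through $\xi$ partition the other points of $\F^{36}$. So one of them contains at least $(h^4-1)/(2h^2)\ge36h$ points $\zeta$ with $Q_x(\zeta)\in T_\zeta$. The restriction of $Q_x$ to a line has degree less than $36h$. Therefore $g_\xi(x)$ is determined by a list of $36h$ pairs $(\zeta,Q_x(\zeta))$ with $Q_x(\zeta)\in T_\zeta$. Counting such lists gives
\[
|g_\xi(X')|\le(h^{144}L)^{36h}\le L^{5220h}.
\]
Thus $\log|g_\xi(X')|+12\le E$ for every $\xi$, where $E=6000h\log L$. From $\mu\log L\le\ell\le2\bar\ell$ we get $E\le(3/4)^j\bar\ell<\frac23\bar\ell$. Lemma~\ref{lem:pl}(a) now gives $|X'|\le L^{\mu/2}\le|X|^{1/2}$. This is at most $|X|/h^2$ because $|X|\ge h^4$.
\end{proof}

\subsection{Splitting sets of short strings}

We shrink the fibers in three stages: from $K$ to $2^{a/h^{36}}$, then to $2^{h^{34}}$, and then to $1$. The first stage outputs about $\log K$ bits, and the other two output $O(a/t)$ bits.

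\begin{lemma}\label{lem:top}
For every integer $1\le K\le2^a$ there is a $(K,2^{a/h^{36}})$-splitting family of size $h^{370}$ and range at most $K2^{a/t}$.
\end{lemma}
\begin{proof}
Put $u=h^{37}$ and $b=\lceil a/u\rceil$, so that $u^8\le b\le2a/u$. Pad each string with zeros and cut it into $u$ blocks $x_1,\dots,x_u$ of $b$ bits. Let $\cG$ be the family of Lemma~\ref{lem:pl} on $\bits^b$ with $j=9\log u$. It has $u^9$ maps, and since $(3/2)^9<2^6$, their output length satisfies $u^2\le a/u^7\le\ell\le b$. Let $\Gamma$ be the map of Theorem~\ref{thm:guv} with input length $ub$, seed length $\ell$, and
\[
\beta=2^{\lfloor(1-3/u)\ell\rfloor},\qquad r=\lfloor\log K/\log\beta\rfloor+1 .
\]
Shorter inputs to $\Gamma$ are padded with zeros. The family consists of the $u^{10}=h^{370}$ maps
\[
f_{i,g}(x)=\bigl(g(x_i),\ \Gamma(x_1\cdots x_{i-1},\,g(x_i))\bigr),\qquad i\in[u],\ g\in\cG .
\]
Since $\log\beta\ge(1-4/u)\ell$, their output length is
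\[
(r+1)\ell\le\frac{\log K}{1-4/u}+2\ell\le\log K+\frac{12a}u\le\log K+\frac at .
\]
In particular $r\le3a/\ell$. Put $Y=2^{(1-2/u)\ell}$. As $\ell/u\ge u$, the factor in Theorem~\ref{thm:guv} satisfies
\begin{equation}\label{eq:topbad}
\frac{ub}\ell\,r\beta\le6u^{14}\beta\le2^{u-1}\beta\le Y/2 .
\end{equation}

Let $S$ be nonempty with $|S|\le K$. We show that some map has $|f_{i,g}(S)|\ge|S|/2^{4b}$. Since $4b\le a/h^{36}$, Lemma~\ref{lem:rules}(a) then finishes the proof.

Let $S_i$ be the set of prefixes $x_1\cdots x_i$ of elements of $S$, with $|S_0|=1$. Let $i$ be the largest index with $|S_i|\ge2^{1+b/u}|S_{i-1}|$. If there is none, then $|S|\le2^{u+b}\le2^{2b}$ and any map will do. Otherwise $|S|\le2^{2b}|S_i|$ for the same reason. For $v\in S_{i-1}$, let $X_v$ be the set of blocks that extend $v$ to an element of $S_i$. The prefixes with $|X_v|<2^{b/u}$ account for at most half of $S_i$. So at least $|S_i|/2^{b+1}$ prefixes have $|X_v|\ge2^{b/u}$. By Lemma~\ref{lem:pl}(b), each of these has some $g\in\cG$ with
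\[
\log|g(X_v)|\ge(1-1/u)\ell-22\ge\log Y .
\]
Hence a single $g$ has $|g(X_v)|\ge Y$ for all $v$ in a set $V\subseteq S_{i-1}$ with $|V|\ge|S|/(2^{3b+1}u^9)\ge|S|/2^{4b}$.

For a seed $y$, put $V_y=\{v\in V:y\in g(X_v)\}$. The image $f_{i,g}(S)$ contains $\{y\}\times\Gamma(V_y,y)$ for every $y$. Since $|V|\le K\le\beta^r$, Theorem~\ref{thm:guv} and \eqref{eq:topbad} give
\[
|f_{i,g}(S)|\ge\sum_y|V_y|-\sum_y\bigl(|V|-|\Gamma(V,y)|\bigr)\ge Y|V|-\frac Y2|V|\ge|V| .\qedhere
\]
\end{proof}

The next lemma is the heart of the proof. After it, the logarithm of the fiber size is polynomial in $h$, however large $a$ is within \eqref{eq:standing}.

\begin{lemma}\label{lem:middle}
Let $J=\lceil\log a/\log h\rceil$. There is a $(2^{a/h^{36}},2^{h^{34}})$-splitting family of size at most $h^{144}(3t)^J$ and range at most $2^{7a/t}$.
\end{lemma}
\begin{proof}
{\em The maps.} Put $R=tJ$, so that $R\le h$ by \eqref{eq:standing}. Pad each string with zeros and cut it into $R$ blocks $x_1,\dots,x_R$ of $b=\lceil a/R\rceil$ bits. Take $\cE,\ell,\mu$ from Lemma~\ref{lem:seed} and put $r=4\mu h$. Let $\Gamma$ be the concatenation of the maps of Theorem~\ref{thm:guv} with parameters $b,\ell,r$ and $\beta=2^{2^k}$, for $0\le k\le\lceil\log a\rceil$, all evaluated at the same input and seed. There are at most $h$ of these maps.

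For nonempty $V\subseteq\bits^b$, the least listed $\beta$ with $\beta^r\ge|V|$ satisfies $\beta\le2|V|^{2/r}$. Also $2(b/\ell)r\le8h^{69}\le h^{70}$. So every such $V$ satisfies
\begin{equation}\label{eq:allscales}
\sum_{y\in\bits^\ell}\bigl(|V|-|\Gamma(V,y)|\bigr)\le h^{70}|V|^{2/r}\cdot|V| .
\end{equation}
For $g\in\cE$ and $I\subseteq[R]$ with $|I|=J$, define
\[
f_{g,I}(x)=\Bigl((x_i)_{i\in I},\ \ g(x),\ \ \bigl(\Gamma(x_i,g(x))\bigr)_{i\in[R]}\Bigr).
\]
There are $h^{144}\binom RJ\le h^{144}(3t)^J$ such maps. Their output length is at most
\[
Jb+\ell+Rhr\ell\le\Bigl(\frac at+J\Bigr)+\frac ah+4h^3\mu\ell\le\frac at+\frac{6a}h\le\frac{7a}t .
\]

{\em Slow and fast blocks.} Fix a nonempty $S$ with $|S|\le2^{a/h^{36}}\le2^\ell$. Put $\Lambda=2^{h^{33}}$, and note that $\Lambda\ge h^{144\mu}$. For $x\in S$ and $0\le i\le R$, let $S_i(x)$ be the set of elements of $S$ that agree with $x$ in the first $i$ blocks. An index $i\in[R]$ is
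\begin{itemize}
\item {\em live} for $x$ if $|S_{i-1}(x)|>\Lambda$;
\item {\em slow} for $x$ if $|S_i(x)|>\Lambda$ and $|S_{i-1}(x)|\le|S_i(x)|^h$;
\item {\em fast} for $x$ if it is live and not slow.
\end{itemize}
The live indices are $1,\dots,i^*$, where $i^*=i^*(x)$ is the least index with $|S_{i^*}(x)|\le\Lambda$. At a fast index $i<i^*$, the quantity $\log|S_i(x)|$ drops by a factor greater than $h$ and stays above $1$. It is nonincreasing in $i$ and starts at no more than $a\le h^J$, so this happens at most $J-1$ times. Including $i^*$, each $x$ has at most $J$ fast indices.

{\em Slow blocks are identified by their hashes.} Fix $i\in[R]$ and one of the classes $X$ of the form $S_{i-1}(x)$. Let $V$ be the set of $i$-th blocks of elements of $X$, and let $X_v=\{x\in X:x_i=v\}$. Fix an ordering of $V$ in which $|X_v|$ is nonincreasing. Call a seed $y$ {\em bad for $v$} if $\Gamma(v',y)=\Gamma(v,y)$ for some $v'\in V$ that precedes $v$. Say that $x\in X$ {\em fails at $i$ under $g$} if $i$ is slow for $x$ and $g(x)$ is bad for $x_i$. We claim that for independent uniform $x\in X$ and $g\in\cE$,
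\begin{equation}\label{eq:fail}
\Pr[x\text{ fails at $i$ under }g]\le3/h^2 .
\end{equation}

Put $L=h^{72}|X|^{2/r}$, and let $\nu(v)$ be the number of seeds that are bad for $v$. For every initial segment $V'$ of the ordering, \eqref{eq:allscales} and $|V'|\le|X|$ give
\[
\sum_{v\in V'}\nu(v)=\sum_y\bigl(|V'|-|\Gamma(V',y)|\bigr)\le\frac L{h^2}|V'| .
\]
Summing this over the initial segments $\{v:|X_v|\ge k\}$ for $k=1,2,\dots$ yields
\begin{equation}\label{eq:weighted}
\sum_{v\in V}\nu(v)|X_v|\le\frac L{h^2}|X| .
\end{equation}
For any fixed $g$, at most $\nu(v)|X_v|/L$ elements of $X_v$ have a bad seed without being $L$-heavy in $X_v$. By \eqref{eq:weighted}, these elements contribute at most $1/h^2$ to the probability in \eqref{eq:fail}.

It remains to count the heavy elements. Whether $i$ is slow for $x\in X_v$ depends only on $v$. When it is,
\[
L^\mu=h^{72\mu}|X|^{1/(2h)}\le\Lambda^{1/2}|X_v|^{1/2}\le|X_v|\le2^\ell .
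\]
So Lemma~\ref{lem:seed} applies to each such $X_v$, and the heavy elements contribute at most $2/h^2$. This proves \eqref{eq:fail}.

{\em Choosing the map.} Average \eqref{eq:fail} over the classes $X$ and sum over $i$. For uniform $x\in S$ and $g\in\cE$, the probability of failing at some index is at most $3R/h^2\le1/2$. Fix $g$ under which at least half of $S$ never fails. By the pigeonhole principle, there are a $J$-element set $I\subseteq[R]$ and a set $S'\subseteq S$ with $|S'|\ge|S|/2^{R+1}$, such that every $x\in S'$ never fails and has all its fast indices in $I$.

Suppose that $x,x'\in S'$ and $f_{g,I}(x)=f_{g,I}(x')$. We claim that $x'\in S_{i^*}(x)$, where $i^*=i^*(x)$. If not, let $i\le i^*$ be the first block in which they differ. Then $S_{i-1}(x)=S_{i-1}(x')$, so $i$ is live for both. The map outputs the blocks in $I$, so $i\notin I$, and hence $i$ is slow for both. The two strings have the same seed $y$, and $\Gamma(x_i,y)=\Gamma(x'_i,y)$. Thus $y$ is bad for whichever of $x_i,x'_i$ comes later in the ordering, and that string fails at $i$. This is a contradiction.

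So $f_{g,I}$ is at most $\Lambda$-to-one on $S'$, and
\[
|f_{g,I}(S)|\ge\frac{|S|}{2^{R+1}\Lambda}\ge\frac{|S|}{2^{h^{34}}} .
\]
Lemma~\ref{lem:rules}(a) completes the proof.
\end{proof}

The sets that remain are small enough for a fixed list of seeds.

\begin{lemma}\label{lem:bottom}
There is a $(2^{h^{34}},1)$-splitting family of size $h^{70}$ and range at most $2^{a/t}$.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:guv} with $b=a$, $\ell=\lfloor a/h^{35}\rfloor$, $r=h^{34}$ and $\beta=2$. The output length is at most $a/h\le a/t$, and $(b/\ell)r\beta\le4h^{69}$. By \eqref{eq:standing} we can pick $h^{70}$ distinct seeds $y$, and we take the maps $\Gamma(\cdot,y)$. For $|S|\le2^r$, the sizes of their images of $S$ add up to at least $(h^{70}-4h^{69})|S|\ge|S|$. Now use Lemma~\ref{lem:rules}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Suppose first that $t\le\Delta^{c_0}$, for a small absolute constant $c_0>0$. Apply Lemma~\ref{lem:walk} and put $a=\lceil c_1\Delta\rceil$. Let $h$ be the least power of two with
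\[
h\ge2^{16+\sqrt{\log t\cdot\log a}}\,\log a .
\]
Since $t\le a$, we have $h\ge t\log a$. Also $\log h=O(\sqrt{\log t\cdot\log\Delta})=O(\sqrt{c_0}\log\Delta)$, so $h^{333}\le a$ when $c_0$ is small enough. Thus \eqref{eq:standing} holds.

Combine Lemma~\ref{lem:top} (with $K_0$ in place of $K$), Lemma~\ref{lem:middle} and Lemma~\ref{lem:bottom} using Lemma~\ref{lem:rules}(b). The result is a $(K_0,1)$-splitting family on $\bits^a$ of size at most $h^{584}(3t)^J$ and range at most $K_02^{9a/t}$. Label each fiber of each $\pi_i$ injectively by strings in $\bits^a$, and use Lemma~\ref{lem:rules}(b) once more. This gives a $(K,1)$-splitting family on $[N]$. As $J\le1+\sqrt{\log a/\log t}$, its size is at most
\[
T\,h^{584}(3t)^J=2^{O(\sqrt{\log t\cdot\log\Delta})} .
\]
Its range is at most $|V|K_02^{9a/t}\le K2^{c_2\Delta/t}$ for an absolute integer constant $c_2$. The construction takes time $N^{O(1)}2^{O(a)}=N^{O(1)}$.

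Now put $c_3=c_0/(1+\log c_2)$. If $2\le t\le\Delta^{c_3}$ then $c_2t\le\Delta^{c_0}$, so we may run the construction with $c_2t$ in place of $t$. This proves the theorem for $t\le\Delta^{c_3}$, with range at most $K2^{\Delta/t}$.

If $t>\Delta^{c_3}$, then $\sqrt{\log t\cdot\log\Delta}\ge\sqrt{c_3}\log\Delta$. So it suffices to find a family of size $\Delta^{O(1)}$ and range $O(K)$. Start from $N_0=N$ and write $\Delta_i=\log(N_i/K)$. While $\Delta_i^{c_3}\ge2$, apply the case already proved to $[N_i]$ with $t_i=\lfloor\Delta_i^{c_3}\rfloor\ge\Delta_i^{c_3/2}$. It gives a $(K,1)$-splitting family of size $\Delta_i^{O(1)}$ into $[N_{i+1}]$, where $N_{i+1}=\lfloor K2^{\Delta_i/t_i}\rfloor$. Then $\Delta_{i+1}\le\Delta_i^{1-c_3/2}$, so the values $\log\Delta_i$ decrease geometrically and the product of the sizes is $\Delta^{O(1)}$. The process stops with $N_i=O(K)$. Compose the families using Lemma~\ref{lem:rules}(c), taking the identity map if no step was made.
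\end{proof}

\subsection{The measurement matrices}\label{sec:finish}

By Theorem~\ref{thm:nsp}, it remains to build matrices of the stated sizes that have the robust null space property of order $s$ with $\rho=\tau=1/3$. From here on $\Delta=\log(n/s)$.

\begin{proof}[Proof of Theorem~\ref{thm:main} for general $\delta$]
Let $\cF$ be the family of Theorem~\ref{thm:split} with $N=n$, $K=s$ and $2t$ in place of $t$. Its range is $O(s2^{\Delta/(2t)})$. Put $B=\lceil n/s\rceil$ and $D=8t|\cF|$, and let $q$ be the least power of two with $q\ge\max\{D,B^{1/(2t)}\}$.

Choose $D$ points of $\F_q$ and $B$ distinct polynomials of degree less than $2t$ over $\F_q$. The inner matrix $\cC_0$ has a column for each polynomial, and a row for each pair of a chosen point and a value in $\F_q$. An entry is $1$ when the polynomial takes that value at that point. Each column has $D$ ones, and two columns share fewer than $2t$ of them. Adding the rows that have a one in column $i$ shows that for every $\vecz\in\R^B$,
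\begin{equation}\label{eq:inner}
D|z_i|\le2t\|\vecz\|_1+\|\cC_0\vecz\|_1 .
\end{equation}

Let $A$ be the Tanner measurement matrix of $\cF$ and $\cC_0$. Given $S$ with $|S|\le s$, take a partition $(S_f)$ with $f$ injective on $S_f$. Each cell of $f$ contains at most one element of $S_f$, so \eqref{eq:inner} gives
\[
D\|\vecx_{S_f}\|_1\le2t\|\vecx\|_1+\sum_{W\text{ a cell of }f}\|\cC_0\vecx_W\|_1 .
\]
Sum over $f$ and divide by $D$ to get $\|\vecx_S\|_1\le\frac14\|\vecx\|_1+\frac14\|A\vecx\|_1$. Equivalently,
\[
\|\vecx_S\|_1\le\tfrac13\|\vecx_{\bar S}\|_1+\tfrac13\|A\vecx\|_1 .
\]

Each column of $A$ has $|\cF|D$ ones. Each $f$ has $O(s2^{\Delta/(2t)})$ cells, and $\cC_0$ has $Dq=O(D^22^{\Delta/(2t)})$ rows. So $A$ has $O(|\cF|D^2\cdot s2^{\Delta/t})$ rows, and $s2^{\Delta/t}=\delta^{1-1/t}n$. Since $t\le\Delta$, we have $t\le2^{\sqrt{\log t\cdot\log\Delta}}$, and hence $|\cF|D^2=2^{O(\sqrt{\log t\cdot\log\Delta})}$. The matrix is written down in time $n^{O(1)}$.
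\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\delta\ge(\log n)^{-1/C}$]
Put $t'=2t$ and apply Lemma~\ref{lem:walk} with $N=n$, $K=2s$ and parameter $t'$. This is allowed because $t'\le2\Delta\le4(\Delta-1)$. Put $D=20t'$ and $M=\lceil500K_0(B/K_0)^{1/t'}\rceil$. We claim that there are maps $\psi_1,\dots,\psi_D:[B]\to[M]$ with
\begin{equation}\label{eq:gadget}
\sum_{j=1}^D|\psi_j(X)|\ge\tfrac{19}{20}D|X|\qquad\text{for all }X\subseteq[B]\text{ with }|X|\le K_0 .
\end{equation}

Choose the maps uniformly at random. For $|X|=k$, reveal the $Dk$ values on $X$ one at a time. Whatever the past, each repeats an earlier value of the same map with probability at most $k/M$. A violation of \eqref{eq:gadget} needs more than $t'k$ repeats. So the probability that some set of size $k\le K_0$ violates it is at most
\[
\binom Bk\binom{Dk}{t'k}\Bigl(\frac kM\Bigr)^{t'k}
\le\Bigl[\frac{eB}k\Bigl(\frac{20ek}M\Bigr)^{t'}\Bigr]^k
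\le\Bigl[e\Bigl(\frac{20e}{500}\Bigr)^{t'}\Bigr]^k\le3^{-k}.
\]
These bounds sum to less than $1$, which proves the claim. Since $B\le2^{c_1\Delta}$, exhaustive search finds such maps in time $2^{2^{O(\Delta)}}$. This is polynomial in $n$ when $\delta\ge(\log n)^{-1/C}$ and $C$ is large enough.

Let $\cC_0$ have rows indexed by $[D]\times[M]$, with the ones of column $x$ in the rows $(j,\psi_j(x))$. Let $A$ be the Tanner measurement matrix of $\pi_1,\dots,\pi_T$ and $\cC_0$. Its cells are the nonempty fibers, and each column has exactly $TD=O(t^2)$ ones.

Let $|S|\le2s$, and apply \eqref{eq:gadget} in every fiber that has at most $K_0$ elements of $S$. By Lemma~\ref{lem:walk}(b), the columns in $S$ cover at least $(19/20)^2TD|S|\ge0.9\,TD|S|$ rows. Theorem~\ref{thm:lossless} with $\theta=1/10$ gives $\rho=1/3$ and $\tau=5/(3TD)\le1/3$. Finally, by Lemma~\ref{lem:walk}(a), the number of rows is at most
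\[
T|V|\cdot DM=O\bigl(t^2\,|V|K_0\,(B/K_0)^{1/t'}\bigr)=O\bigl(t^2s\,2^{2\Delta/t'}\bigr)=O\bigl(t^2\delta^{1-1/t}n\bigr).\qedhere
\]
\end{proof}

\end{document}
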